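\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Asymptotically Self-Enforcing Nash Bargaining in Multichannel ALOHA Networks with a Nearly Linear Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether selfish users can share $K$ collision channels according to the Nash bargaining solution (NBS) without a manager, payments or certified identities. The $N$ users are backlogged and anonymous, have one transmitter each, and know neither $N$ nor the utilities of the others. After each slot they see, without error, which channels were busy. They discount the future with an effective horizon of $H$ slots. First, we prove two limits that apply to every protocol when the users have identical utilities. On a single channel, an approximate Nash equilibrium that holds over a range of population sizes has rates that decay exponentially along that range, for every $H$. On any fixed number of channels, the equilibrium sum rate vanishes if $H=o(N/\log N)$, even when $N$ is known. Then, we show that two channels and a nearly linear horizon suffice. For every fixed $K\ge2$ we give a protocol under which, with probability $1-o(1)$, every user receives a $1-o(1)$ fraction of its time-sharing NBS rate, and no unilateral deviation raises an expected rate by more than a factor $1+o(1)$. This requires $H/(N\log^7N)\to\infty$ and a total normalized utility that tends to infinity on every channel. The main tool is a test that exposes a user holding two identities in nearly linear time, using only idle/busy observations. Finally, if a deviating user can sense a slot before transmitting in it, protocols based on idle/busy observations need a horizon of order $N^2$, and $H/N^2\to\infty$ suffices under the same condition on the utilities.
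\end{abstract}

\begin{IEEEkeywords}
Collision channels, multichannel ALOHA, Nash bargaining solution, repeated games, Sybil attack.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Random access lets a large and unknown population use a few channels with almost no infrastructure. The same lack of infrastructure makes the rules of access hard to enforce. A user that transmits more often than it should gets a higher rate, and the others see only that the channels are busier. In this paper we examine when fair and efficient sharing of collision channels can be made in each user's own interest.

Our starting point is the work of Cohen and Leshem \cite{CL}. In their model, $N$ users with private channel-dependent utilities share $K$ channels. A user accesses one channel per slot and monitors which channels are idle. They proposed distributed algorithms that drive the idle probability of every channel to $e^{-1}$ without prior knowledge of $N$. For statistically identical channels, they showed that this operating point approaches the Nash bargaining solution (NBS) \cite{Nash} among ALOHA strategies. Proportional fairness on interference graphs was later obtained through message exchange in \cite{CNS}. These cooperative algorithms assume that users keep the agreement. A selfish user, however, can run two copies of the algorithm. The others then see one more user, make room for it, and the selfish user's rate nearly doubles.

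Selfish behavior in ALOHA has been studied since \cite{MW}. In \cite{PS}, operating points that include the NBS are enforced by a manager that can jam the channel. Enforcement by the users themselves was studied in \cite{CGAH} for CSMA/CA with identifiable transmitters, and in \cite{EPT} for interference channels. The closest work to ours is \cite{PPS}, where statistical review of channel feedback yields nearly optimal deviation-proof protocols for a known number of patient users on one channel. Repeated access games between symmetric players are also treated in \cite{CF,Neely}. In this paper, however, the population and the utilities are unknown, and we determine how the required patience grows with the population.

Posing as several users is known as a Sybil attack \cite{Douceur}. When identities are free and cannot be tested, a Sybil-proof rule for dividing a resource among $N$ players can distribute only a fraction $N/2^{N-1}$ of it \cite{MDP}. Radio resource testing \cite{NSSP,MLRR} checks identities by asking them to transmit on different channels at once. Randomized tests of this kind are used in \cite{GNZ} to bound the number of false identities that are accepted. For our purpose even one extra identity is too many. A schedule that tests $K$ identities per slot needs $\binom N2/\binom K2$ slots to bring every pair together, which suggests that users must be willing to wait for order $N^2$ slots. We show that a nearly linear wait is enough.

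Throughout the paper $K$ is fixed, each user has one transmitter, sensing is error-free, and deviations are unilateral. Patience is measured by the horizon $H=1/(1-\delta)$, where $\delta$ is the discount factor per slot.

First, we prove limits on all protocols for users with identical utilities. On one channel, an approximate equilibrium must nearly halve the rate of each user whenever one user is added (Theorem \ref{th:single}). This adapts the halving argument of \cite{MDP} to the collision channel. On $K$ channels, the sum rate of an approximate equilibrium is $O(H\log N/N)$, even if $N$ is known (Theorem \ref{th:short}).

Next, we prove the main result (Theorem \ref{th:main}). For $K\ge2$, a single protocol gives every user its NBS rate and is a Nash equilibrium, both up to a relative error
\[
O\!\left(\frac{N\log^7H}{H}+\frac1D\right).
\]
Here $D$ is the smallest total normalized utility of a channel, which is of order $N$ in the regime of \cite{CL}. No statistical model of the utilities is needed. The NBS is taken over the whole time-sharing region, so in the regime of \cite{CL} the rates are larger than the ALOHA rates by a factor of $e$. By Theorem \ref{th:short}, the horizon is optimal up to logarithmic factors.

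The new tool is a \emph{blind audit}. Each identity secretly receives a vertex of a randomly translated hypercube, which tells it when and where to transmit. A user holding two identities eventually has to be on two channels at once. It could safely skip a channel that others keep busy, but a reflection of the cube prevents it from knowing which channel that is. The idea of giving users slightly different secret words is related to fingerprinting codes \cite{BS}. The other components are known: key exchange over an anonymous channel \cite{AS}, tamper-evident signaling \cite{Icodes}, bitwise arbitration \cite{Mok}, the Eisenberg--Gale market \cite{EG}, the small price impact of one buyer in a large market \cite{RP,CGG}, and exact discounted scheduling \cite{Sorin}. No computational assumption is used.

Finally, we consider a deviating user that senses each slot before transmitting in it. Against such a user, protocols that use only idle/busy observations and do not know $N$ need a horizon of order $N^2$ to deliver the NBS rates. A horizon with $H/N^2\to\infty$ suffices when $D\to\infty$ (Theorem \ref{th:sense}).

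Section \ref{sec:model} describes the model. Section \ref{sec:problem} defines the problem and proves the two limits. Section \ref{sec:audit} develops the blind audit, and Section \ref{sec:algorithm} presents and analyzes the protocol. Section \ref{sec:sensing} treats carrier sensing.

\section{Network Model}
\label{sec:model}

There are $N$ backlogged users and $K$ orthogonal channels. In each slot $t=0,1,\dots$ the users act simultaneously. Each one either stays silent or transmits on one channel, at no cost. A transmission succeeds if nobody else uses the same channel in that slot.

After the slot, every user learns the \emph{busy set} $B_t\subseteq\{1,\dots,K\}$ of channels that carried at least one transmission. A user also receives a private acknowledgment if its own transmission succeeded. Nothing else is observed. In particular, a user cannot read the packets of others or tell who transmitted. Our protocol ignores acknowledgments, but a deviating user may use them.

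User $n$ earns the collision-free utility $u_n(k)\ge0$ for every success on channel $k$. This includes successes in control slots, since any packet can carry data. We normalize each user's utilities so that $\max_ku_n(k)=1$, and write $U=(u_n(k))$. The \emph{demand} of the network is
\begin{equation}
D\triangleq\min_k\sum_{n=1}^Nu_n(k)\le N .
\end{equation}
Let $Y_n(t)$ be the utility earned by user $n$ in slot $t$. For a discount factor $0<\delta<1$, the realized and expected rates are
\begin{equation}
W_n\triangleq(1-\delta)\sum_{t\ge0}\delta^tY_n(t),\qquad R_n\triangleq\E W_n .
\end{equation}
We set $H\triangleq1/(1-\delta)$ and $L\triangleq\lceil\log_2H\rceil$. Constants in $O(\cdot)$ depend only on $K$.

A \emph{protocol} is one rule, common to all users, that maps a user's utility vector, private random seed and past observations to its next action. The seeds are independent and identically distributed. The rule may depend on $K$ and $\delta$. Randomly chosen addresses are allowed, as part of the seed.

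\section{The Self-Enforcing Bargaining Problem}
\label{sec:problem}

Let $\mathcal X$ be the set of nonnegative $N\times K$ matrices whose row and column sums are at most one. Whatever the users do, $R_n=\sum_ku_n(k)x_{nk}$ for some $x\in\mathcal X$. Indeed, take $x_{nk}$ to be the expected discounted fraction of slots in which user $n$ succeeds on channel $k$. As in \cite{CL}, the disagreement rates are zero.

\begin{definition}
The NBS is the unique rate vector $R^*$ that maximizes $\sum_n\log R_n$ over $x\in\mathcal X$.
\end{definition}

\begin{definition}
A protocol is \emph{$\epsilon$-fair} for $(N,U)$ if, when all users follow it,
\[
\Pr\{W_n\ge(1-\epsilon)R_n^*\text{ for all }n\}\ge1-\epsilon .
\]
It is \emph{$\epsilon$-stable} for $(N,U)$ if no user $n$ can obtain an expected rate above $(1+\epsilon)R_n$ by changing its own strategy. The deviating user may know $N$ and $U$, and has unlimited computing power.
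\end{definition}

Fairness concerns realized rates, so a lottery that hands the channels to a few winners is not fair. Stability is the multiplicative form of approximate Nash equilibrium. The two limits below use stability alone. In both, all users have the same utility vector, and $V_N$ denotes the expected rate of each user when $N$ users follow the protocol.

\subsection{A Single Channel}

\begin{theorem}
\label{th:single}
Let $K=1$ and $0\le\epsilon<1$. For every discount factor and every protocol:
\begin{enumerate}
\item[(a)] If the protocol is $\epsilon$-stable for $N$ users, then $V_{N+1}\le\frac{1+\epsilon}2V_N$. Hence, stability for $N=M,\dots,M+j-1$ implies $V_{M+j}\le\frac1M\left(\frac{1+\epsilon}2\right)^j$.
\item[(b)] Suppose that a user's belief about $N$ is a unimodal distribution $\pi$ on $\{M,M+1,\dots\}$, and that no deviation raises $\bar V=\sum_N\pi(N)V_N$ by more than a factor $1+\epsilon$. Then
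\[
\bar V\le\frac{2\max_N\pi(N)}{(1-\epsilon)M}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let one user run two copies of the protocol with independent seeds, and transmit whenever at least one copy does. If exactly one copy transmits, that copy receives the user's acknowledgment, if there is one. If both transmit, neither is acknowledged. The two copies and the other $N-1$ users then evolve exactly as a network of $N+1$ users. The deviating user collects every success of either copy, so its expected rate is at least $2V_{N+1}$. Together with $V_M\le1/M$, this proves (a).

This deviation does not depend on $N$. Under $\pi$ it yields at least
\[
2\sum_N\pi(N-1)V_N\ge2\bar V-\frac2M\sum_N\big(\pi(N)-\pi(N-1)\big)^+=2\bar V-\frac2M\max_N\pi(N).
\]
Comparing with $(1+\epsilon)\bar V$ proves (b).
\end{IEEEproof}

\subsection{Short Horizons}

With several channels, one transmitter cannot imitate two users exactly. Over a short horizon it can do so approximately, by skipping the channels that are predictably crowded.

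\begin{theorem}
\label{th:short}
Let $K\ge1$, $N\ge2$ and $0\le\epsilon<1$. If a protocol, which may depend on $N$, is $\epsilon$-stable for $N$ users with identical utility vectors, then
\begin{equation}
NV_N\le\frac{192K^2}{1-\epsilon}\cdot\frac{H\ln N}{N}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\xi=16\ln N/N$. Fix a sequence of busy sets, and let $a_t(\omega)$ be the action in slot $t$ of a user with seed $\omega$ that has seen this sequence and has never been acknowledged. We define sets of seeds $F_0\supseteq F_1\supseteq\cdots$, where $F_0$ contains all seeds. Channel $k$ is \emph{light} in slot $t$ if
\[
\Pr\nolimits_\omega\{\omega\in F_t,\ a_t(\omega)=k\}\le\xi ,
\]
and \emph{heavy} otherwise. The set $F_{t+1}$ consists of the seeds in $F_t$ for which $a_t(\omega)$ is not a light channel. The light channels of slot $t$ and the set $F_{t+1}$ are determined by $B_0,\dots,B_{t-1}$, and
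\begin{equation}
\label{eq:F}
\Pr\nolimits_\omega(F_t)\ge1-K\xi t .
\end{equation}

\emph{Step 1: An ideal network.} Let $N$ users follow the protocol in a network in which every heavy channel is reported busy and yields no success. Call a user \emph{fresh} at time $t$ if its seed lies in $F_t$. By induction, before slot $t$ a fresh user has used only heavy channels, has not been acknowledged, and has affected no observation of any other user.

Consider the event that $B_0,\dots,B_{t-1}$ take given values and that the fresh users form a given set $I$. It is the intersection of an event about the seeds outside $I$ with the event that all seeds of $I$ lie in $F_t$. Conditioned on it, the seeds of the fresh users are therefore independent with law $\Pr(\cdot\mid F_t)$.

\emph{Step 2: A good event.} Let $\omega'$ be one more independent seed. Let $E_t$ be the event that, in the ideal network, every heavy channel of slots $0,\dots,t$ carries at least three users, and $\omega'\in F_{t+1}$. We claim that
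\begin{equation}
\label{eq:Et}
\Pr(E_t^c)\le6K\xi(t+1).
\end{equation}
We may assume that $K\xi(t+1)\le1/2$. By (\ref{eq:F}) and Step 1, a fresh user stops being fresh in a given slot with probability at most $2K\xi$. By Markov's inequality, fewer than $N/2$ users are fresh at time $t$ with probability at most $4K\xi t$.

In a slot with at least $N/2$ fresh users, the number of them on a given heavy channel is conditionally binomial with mean $\mu\ge8\ln N>4$. By the Chernoff bound, it is at most two with probability at most $e^{-\mu/8}\le1/N\le\xi$. There are at most $K(t+1)$ pairs of a slot and a channel. Finally, $\omega'\notin F_{t+1}$ with probability at most $K\xi(t+1)$. Adding the three terms gives (\ref{eq:Et}).

\emph{Step 3: The deviation.} User 1 runs two copies of the protocol, with its own seed and with $\omega'$. If exactly one copy asks for a light channel, the user transmits there and passes the acknowledgment, if any, to that copy. Otherwise it stays silent. By symmetry, the two copies bring it the same expected rate.

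On $E_t$, the real network without deviation agrees with the ideal network through slot $t$. So does the network with the deviation. Indeed, every heavy channel still carries two other users, the second copy never asks for a light channel, and the first copy is served whenever it asks for one. Hence on $E_t$ the first copy earns $Y_1(t)$, the utility of user 1 without deviation.

The event $E_t$ is symmetric in the $N$ users and $\sum_nY_n(t)\le K$, so $\E[Y_1(t)\mathbf 1_{E_t^c}]\le K\Pr(E_t^c)/N$. Since $(1-\delta)\sum_t\delta^t(t+1)=H$, the deviation yields at least $2(V_N-6K^2\xi H/N)$. This is at most $(1+\epsilon)V_N$, and the theorem follows.
\end{IEEEproof}

\begin{remark}
The loss in Theorem \ref{th:short} is caused by incentives. With unit utilities, obedient users that know $N$ obtain a sum rate of about $Ke^{-1}$ from the first slot.
\end{remark}

\section{Detecting Multiple Identities from Idle/Busy Observations}
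\label{sec:audit}

From now on $K\ge2$. In this section a public, ordered list of \emph{identities} is given. One user, the \emph{deviator}, behaves arbitrarily, and the other users are \emph{honest}. Each honest user holds at most one identity. Each identity is either held by exactly one honest user, in which case we call it honest, or by none, in which case we call it \emph{foreign}. Section \ref{sec:algorithm} shows how the list is built.

Each slot of the procedures below has a list of admissible busy sets, all contained in $\{1,2\}$. Any other busy set raises an \emph{alarm}. Every alarm is determined by the busy sets, so all users recognize it at the same time. Users that have no role in a slot stay silent.

\subsection{Rationale}

In a \emph{direct test}, one identity transmits on channel 1 and another on channel 2, and only $\{1,2\}$ is admissible. Two foreign identities fail this test, but each slot checks a single pair.

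To check many pairs at once, we place one identity on one channel and a crowd on the other. This is useless if the deviator knows which identity is alone, because the crowd hides the absence of the other one. The roles must therefore be secret. Sending fresh secret instructions to everybody for each slot would again take quadratic time. Instead, we derive the instructions for all slots from one short secret label per identity.

\subsection{Public and Private Signaling}

An identity \emph{announces} a bit by transmitting on channel 1 or on channel 2. The admissible busy sets are $\{1\}$ and $\{2\}$. An announced value outside its prescribed range also raises an alarm. The deviator cannot change an honest announcement, or succeed during it, without raising an alarm.

Identity $i$ sends a \emph{private message} of $L^2$ bits to identity $j$ by the method of \cite{AS}, with random checks added. They run $16L^2$ trials of the following form.
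\begin{enumerate}
\item In a \emph{key slot}, each of them transmits on an independent uniform channel in $\{1,2\}$. Every nonempty subset of $\{1,2\}$ is admissible.
\item Identity $i$ announces a fair coin. On heads the trial is \emph{opened}: both announce the channels they used, and an alarm is raised unless these make up exactly the busy set of the key slot.
\end{enumerate}
An unopened trial with busy set $\{1,2\}$ gives one key bit, namely the channel of $i$. Identity $j$ takes this to be the channel that it did not use. If there are fewer than $L^2$ key bits, an alarm is raised. Otherwise, $i$ announces the sum modulo two of the message and the first $L^2$ key bits.

A message takes at most $65L^2$ slots. Without deviation each trial gives a key bit with probability $1/4$, so by the Chernoff bound an alarm has probability at most $e^{-L^2}$.

An \emph{intrusion} is a success of the deviator in a key slot of two honest identities. A message between honest identities that suffers no intrusion and raises no alarm is received correctly. After each intrusion, the trial is opened with probability $1/2$, and an alarm then follows. Hence
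\begin{equation}
\label{eq:intr}
\E[\text{total number of intrusions up to the first alarm}]\le2 .
\end{equation}

\subsection{The Blind Audit}

Let $S$ be a set of $2^d$ identities, where $3\le d\le L$, and let $S_0$ be a designated half of $S$. Put $q=d+1$. For $w\in\{0,1\}^d$ define the linear map
\begin{equation}
h_w(y)\triangleq\sum_{j=1}^d(-1)^{w_j}y_j \bmod q,\qquad y\in\mathbb Z_q^d .
\end{equation}
An \emph{audit} of $S$ has three steps.
\begin{enumerate}
\item The first identity of $S_0$ announces a uniformly chosen other identity of $S_0$, called the \emph{dealer}.
\item The dealer draws, independently and uniformly, a bijection $i\mapsto z_i$ from $S$ to $\{0,1\}^d$, a shift $\theta\in\mathbb Z_q^d$, and a number $s\in\{1,\dots,d\}$. It announces $s$. The \emph{label} of identity $i$ is $\ell_i=\theta+z_i\in\mathbb Z_q^d$. The dealer sends every other member of $S$ its label in a private message.
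\item There is one \emph{probe slot} for each $w\in\{0,1\}^d$, in lexicographic order. Identity $i$ transmits on channel 1 if $h_w(\ell_i)=0$, transmits on channel 2 if $h_w(\ell_i)=s$, and is silent otherwise. Only $\{1,2\}$ is admissible.
\end{enumerate}
A label needs at most $d^2\le L^2$ bits, and every string of $L^2$ bits is read as a label in some fixed way. An audit takes $O(2^dL^2)$ slots.

For $z\in\{0,1\}^d$ we have
\begin{equation}
\label{eq:sphere}
h_w(z)=h_w(w)+\mathrm{dist}(z,w)\pmod q,
\end{equation}
where $\mathrm{dist}$ is the Hamming distance. Since $q=d+1$, the points $z_i$ of the identities that share a given value of $h_w(\ell_i)$ form exactly one Hamming sphere around $w$. The spheres of radius $0$ and $d$ are single points. Every other sphere has at least $d\ge3$ points. In particular, honest identities with correct labels pass all probe slots.

For example, let $d=3$ and $s=1$, and let the deviator hold the labels $(0,0,0)$ and $(1,0,0)$. In the first probe slot it is due on both channels. If $\theta=(0,0,0)$, nobody else uses channel 1. If $\theta=(0,3,3)$, nobody else uses channel 2. These two shifts are equally likely given its labels. The next lemma shows that this ambiguity is general.

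\begin{lemma}
\label{lem:detect}
Suppose that exactly two identities of $S$ are foreign, and that at most one of them lies in $S_0$. Given any past, and for any strategy of the deviator, the audit raises an alarm with probability at least $1/(24d(d+1))$.
\end{lemma}

\begin{IEEEproof}
If the first identity of $S_0$ is foreign, every other identity of $S_0$ is honest. If it is honest, it picks a foreign dealer with probability at most
\begin{equation}
\label{eq:dealer}
1/(2^{d-1}-1)\le1/3 .
\end{equation}
It therefore suffices to show that, with an honest dealer, an alarm has probability at least $p_0/8$, where $p_0=1/(2dq)$. We condition on the deviator's randomness, and denote the foreign identities by $a$ and $b$.

\emph{Step 1: What a quiet deviator knows.} Call a strategy \emph{quiet} if it never transmits in a key slot of two honest identities. Consider a quiet strategy. In a message between honest identities, the key bits are independent and uniform given the busy sets of the key slots, the coins and the opened choices. The public record of that message is thus independent of its content.

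Let $Z$ consist of these public records, together with the dealer's channel choices and coins in its messages to $a$ and $b$. We generate $Z$ in full even if an alarm stops the audit early. Then $Z$ is independent of $(z,\theta,s)$. The deviator's observations before the probes, including its acknowledgments, are a function of $(Z,s,\ell_a,\ell_b)$. So is the occurrence of an alarm before the probes. If there is no such alarm, all honest identities hold their correct labels.

\emph{Step 2: The reflection.} Write $\bar y=\mathbf 1-y$ for $y\in\{0,1\}^d$. Define $(z',\theta')$ by
\begin{equation}
z_a'=\bar z_b,\quad z_b'=\bar z_a,\quad z_i'=\bar z_i\ \ (i\ne a,b),\quad\theta'=\theta+z_a+z_b-\mathbf 1 .
\end{equation}
This map is an involution, so it preserves the uniform distribution. It preserves the labels $\ell_a$ and $\ell_b$, and also the set $Q=\{z_a,\bar z_a,z_b,\bar z_b\}$. Let $w^*$ be the lexicographically first point of $Q$, and let
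\[
G=\{h_{w^*}(\ell_a)=0,\ h_{w^*}(\ell_b)=s\}.
\]
The event $G$ is invariant under the involution. Given $z$, the value $h_{w^*}(\ell_a)$ is uniform on $\mathbb Z_q$. One of $z_a,z_b$ is the only point of its sphere around $w^*$, so $h_{w^*}(z_b)-h_{w^*}(z_a)\ne0$. Since $s$ is uniform on the $d$ nonzero residues, $\Pr(G)=1/(dq)$.

Fix $(Z,s)$ and a pair $(z,\theta)$, $(z',\theta')$ in $G$. We show that at least one of the two runs raises an alarm. Suppose that neither has raised one before probe $w^*$. For each earlier probe $w$ we have $w\notin Q$, so in both runs every sphere around $w$ contains the point of an honest identity. Both channels then carry an honest user, and the deviator sees $\{1,2\}$ and no acknowledgment. It therefore takes the same action in probe $w^*$ of both runs.

Suppose that $w^*\in\{z_a,\bar z_a\}$. Under $(z,\theta)$, identity $a$ is the only one due on channel 1. Under $(z',\theta')$ we have $w^*\in\{\bar z_b',z_b'\}$, so identity $b$ is the only one due on channel 2. One action cannot cover both channels, so one of the runs raises an alarm. The case $w^*\in\{z_b,\bar z_b\}$ is symmetric. Hence a quiet strategy raises an alarm with probability at least $\Pr(G)/2=p_0$.

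\emph{Step 3: General strategies.} Let $\rho$ be the probability that the deviator transmits in a key slot of two honest identities before any alarm. Consider the first such transmission. If it is on a channel other than 1 and 2, it raises an alarm. Otherwise, with probability $1/8$ both honest parties choose the other channel and the trial is opened, which leads to an alarm.

Now consider the quiet strategy that agrees with the given one up to that transmission and is silent from then on. By Step 2, the given strategy raises an alarm without making such a transmission with probability at least $p_0-\rho$. The total probability of an alarm is at least $\rho/8+(p_0-\rho)^+\ge p_0/8$.
\end{IEEEproof}

Control slots carry utility, so we also need to bound what the deviator earns during an audit.

\begin{lemma}
\label{lem:earn}
Suppose that at most two identities of $S$ are foreign, and that at most one of them lies in $S_0$. Let $I$ be the number of intrusions in the audit. Apart from a slot that raises an alarm, the deviator has at most $(L+2)I+X$ successes in the audit. Here $X=0$ if $S$ has no foreign identity, and otherwise $X$ has expectation $O(L^2)$ given the past.
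\end{lemma}

\begin{IEEEproof}
Step 1 gives the deviator at most $L$ successes, and none unless the announcing identity is foreign. If the dealer is foreign, we count the whole length $O(2^dL^2)$ of the audit. By (\ref{eq:dealer}), this contributes $O(L^2)$ in expectation.

Let the dealer be honest. In step 2 the deviator succeeds only in intrusions and in the messages to foreign identities, which take at most $130L^2$ slots. Let $J$ be the set of points $z_i$ of the identities that are foreign or hold a wrong label. Then $|J|$ is at most $I$ plus the number of foreign identities in $S$.

By (\ref{eq:sphere}), a success in probe $w$ without an alarm requires that a whole sphere around $w$ lie in $J$. Suppose that $c_r$ centers $w$ have their sphere of radius $r$ inside $J$. Counting pairs of a center and a point at distance $r$ gives $c_r\binom dr\le|J|\binom dr$. Thus at most $(d+1)|J|$ probes can give a success. Adding these contributions proves the lemma.
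\end{IEEEproof}

\section{A Distributed Algorithm for the Bargaining Problem}
\label{sec:algorithm}

The protocol is summarized in Table \ref{tab:protocol}. A \emph{setup} creates and audits the identities, and is followed by a \emph{sharing phase}. Audits are interleaved with registration. Otherwise the deviator could earn many successes by registering a large number of identities, even if it were caught afterwards.

\begin{table}[t]
\caption{Self-enforcing bargaining protocol}
\label{tab:protocol}
\centering\normalsize
\begin{tabular}{|l|}
\hline
- Initialize: each user forms its name; there are no blocks\\
- repeat:\\
\qquad run a registration round\\
\qquad if its first slot is idle, leave the loop\\
\qquad make the new identity a block of size one\\
\qquad while two blocks have equal size, merge them\\
- while there are two or more blocks, merge the two smallest\\
- compute the market allocation for the reported utilities\\
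- follow the schedule that realizes this allocation forever\\[1mm]
- After any alarm: in every later slot, each user transmits\\
\qquad on an independent uniformly chosen channel\\
\hline
\end{tabular}
\end{table}

\subsection{Registration and Merging}

Let $\gamma=4^{-L}\le H^{-2}$. The \emph{report} $\hat u_n(k)$ is the smallest positive multiple of $\gamma$ that is at least $u_n(k)$. The \emph{name} of user $n$ consists of the bit 1, then $4L$ random bits, then $2KL$ bits that encode $\hat u_n$. Every string of $2KL$ bits encodes a report in $\{\gamma,2\gamma,\dots,1\}^K$.

A \emph{registration round} uses bitwise arbitration \cite{Mok}, with one slot for each bit of a name. All unregistered users contend. A contender transmits on channel 1 if its current bit is 1, and is silent otherwise. It withdraws from the round if it is silent and channel 1 is busy. The admissible busy sets are $\emptyset$ and $\{1\}$.

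If the first slot is idle, registration ends. Otherwise the round creates one identity. Its name is the observed idle/busy pattern, and it is held by any contender that did not withdraw. An attempt to create more than $H$ identities raises an alarm.

Identities are grouped into \emph{blocks}. Two blocks $A$ and $A'$ with $|A'|\le|A|=2^d$ are \emph{merged} as follows.
\begin{itemize}
\item If $d\le2$, every pair in $A\times A'$ takes a direct test.
\item If $d\ge3$, split $A$ into halves $A_1,A_2$, and split $A'$ into parts $A_1',A_2'$ of size at most $2^{d-1}$. For each $i,j\in\{1,2\}$, pad $A_i\cup A_j'$ with members of $A$ to a set $S$ of size $2^d$. Audit $S$, with $S_0=A_i$, $200L^3$ times.
\end{itemize}
The two blocks are then replaced by their union. All splits and paddings follow the order of the identities.

In Table \ref{tab:protocol}, the larger block of a merge always has a power of two as its size. To see this, note that when registration ends the block sizes are distinct powers of two, so each exceeds the sum of the smaller ones. There are never more than $L+2$ blocks, and each identity takes part in at most $2L$ merges.

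\begin{lemma}
\label{lem:setup}
Let $L\ge3$ and $N\le H$.
\begin{enumerate}
\item[(a)] If all users follow the protocol, then with probability $1-O(H^{-2})$ the setup ends without an alarm within $T_0=O(NL^6)$ slots, and each user holds its own identity.
\item[(b)] Suppose that one user deviates. Outside an event $\mathcal E$ of probability $O(H^{-2})$, a setup that ends without an alarm yields one identity for each honest user, carrying that user's report, and at most one foreign identity. If $\Sigma$ is the number of successes of the deviator during the setup, then $\E[\Sigma\mathbf 1_{\mathcal E^c}]=O(L^7)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Two honest names coincide with probability at most $N^22^{-4L}\le H^{-2}$. We condition on their being distinct. A contender that does not withdraw has exactly the observed name. Hence each identity has at most one honest holder, and it carries the report of that holder. Registration can end only when all honest users are registered.

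(a) Each round registers the unregistered user with the largest name, and takes $O(L)$ slots. A merge takes $O(|A|L^5)$ slots, and the sum of $|A|$ over all merges is at most $2LN$. An alarm can arise only from a shortage of key bits in one of $O(NL^4)$ private messages. This has probability $O(NL^4e^{-L^2})=O(H^{-2})$.

(b) A \emph{miss} is a merge of two blocks, each with exactly one foreign identity, that ends without an alarm. For $d\le2$ a miss is impossible. For $d\ge3$, one of the four audited sets contains both foreign identities and satisfies the assumptions of Lemma \ref{lem:detect}. Given the past, a miss thus has probability at most
\[
\left(1-\frac1{48L^2}\right)^{200L^3}\le e^{-4L}\le H^{-4}.
\]
There are at most $H$ merges. Let $\mathcal E$ be the event that honest names coincide or a miss occurs. Then $\Pr(\mathcal E)=O(H^{-2})$. Until the first miss, every block has at most one foreign identity. Applied to the final block, this proves the first claim.

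We now count the successes of the deviator up to the first miss or the end of the setup. At most $L+2$ foreign identities are created, since they lie in distinct blocks. Hence only $O(L^2)$ merges and $O(L^5)$ audits involve a foreign identity. At most one success occurs in a slot that raises an alarm. The others are of three kinds.

A success in a registration round makes all honest contenders withdraw. The round then creates a foreign identity or ends in an alarm. Registration therefore contributes $O(L^2)$ successes.

A success in a direct test requires one of the tested identities to be foreign. A merge has at most 16 direct tests, so these contribute $O(L^2)$ successes.

By Lemma \ref{lem:earn} and (\ref{eq:intr}), audits contribute at most $2(L+2)+O(L^5)\cdot O(L^2)$ successes in expectation.
\end{IEEEproof}

\subsection{Sharing the Channels}

Suppose that the setup ends with $m$ identities, whose reports $\hat u_i$ are public. All users solve, by the same deterministic rule,
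\begin{equation}
\label{eq:EG}
\max_{x\ge0}\ \sum_{i=1}^m\log\sum_k\hat u_i(k)x_{ik}\qquad\text{s.t.}\qquad\sum_ix_{ik}\le1\ \ \forall k .
\end{equation}
All reports are positive. By the theorem of Eisenberg and Gale \cite{EG}, a solution $x$ has prices $p_k>0$ such that
\begin{equation}
\label{eq:market}
\sum_ix_{ik}=1,\qquad\sum_kp_kx_{ik}=1,\qquad x_{ik}>0\ \Rightarrow\ k\in\arg\max_j\frac{\hat u_i(j)}{p_j}.
\end{equation}
In words, each identity spends a unit budget on its best channels per unit price. It follows that $\sum_kp_k=m$, and that the reported rate of identity $i$ is
\[
\hat R_i\triangleq\sum_k\hat u_i(k)x_{ik}=\max_k\hat u_i(k)/p_k .
\]

\begin{lemma}
\label{lem:market}
The prices satisfy $p_k\ge\frac1K\sum_i\hat u_i(k)$. If one identity with an arbitrary report is added, the new prices $p'$ satisfy $p_k\le p_k'\le p_k+1$ for all $k$.
\end{lemma}

\begin{IEEEproof}
We have $\hat u_i(k)/p_k\le\hat R_i\le\sum_jx_{ij}$. Summing over $i$ gives the first claim.

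The second claim is the standard monotonicity of market prices. Let $\alpha=\min_kp_k'/p_k$, and let $\Gamma$ be the set of channels that attain this minimum. An identity that buys some of $\Gamma$ at prices $p$ has all its best channels in $\Gamma$ at prices $p'$, and so spends its whole budget there. If there are $c$ such identities, then
\[
\sum_{k\in\Gamma}p_k\le c\le\sum_{k\in\Gamma}p_k'=\alpha\sum_{k\in\Gamma}p_k .
\]
Thus $\alpha\ge1$. The total price rises by exactly one, so no price rises by more than one.
\end{IEEEproof}

If some price is below one, or if $mK+1>H$, the protocol raises an alarm. Otherwise, (\ref{eq:market}) shows that every row of $x$ sums to at most one. By the Birkhoff--von Neumann and Carath\'eodory theorems, $x=\sum_j\lambda_jM_j$ is then a convex combination of at most $mK+1$ matchings of identities to channels. Every column of $x$ sums to one, so each matching of positive weight uses all channels.

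The schedule follows \cite{Sorin}. In each slot, use a matching $M_j$ of largest weight, subtract $1-\delta$ from $\lambda_j$, and divide all weights by $\delta$. Since $\lambda_j\ge1/(mK+1)\ge1-\delta$, the weights remain a probability vector. By iteration, the discounted fraction of the sharing phase in which identity $i$ has channel $k$ is exactly $x_{ik}$. No alarms are raised once the schedule has started.

\subsection{Achieving the NBS in Approximate Equilibrium}

\begin{theorem}
\label{th:main}
For every $K\ge2$ there is a constant $C$ with the following property. The protocol of Table \ref{tab:protocol}, which depends only on $K$ and $\delta$, is $\epsilon$-fair and $\epsilon$-stable for every network $(N,U)$ for which
\begin{equation}
\epsilon\triangleq C\left(\frac{NL^7}H+\frac1D\right)<1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $C$ large, the condition $\epsilon<1$ implies that $L\ge3$, $NK+1\le H$ and $D\ge K+1$. Fix a user $n$, and let $p^-$ be the prices of the market formed by the reports of the other $N-1$ users. By Lemma \ref{lem:market},
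\begin{equation}
\label{eq:pminus}
p_k^-\ge(D-1)/K\ge1,
\end{equation}
and the prices remain at least one when an identity is added. Define
\[
\beta_n\triangleq\max_ku_n(k)/p_k^-\ge1/N .
\]

\emph{Step 1: Fairness.} Let all users follow the protocol, and consider a successful setup as in Lemma \ref{lem:setup}(a). Let $(x,p)$ be the resulting allocation and prices, so that $x\in\mathcal X$. Put $\tilde R_n=\sum_ku_n(k)x_{nk}$. Since $0\le\hat u_n(k)-u_n(k)\le\gamma$ and $\hat R_n\ge1/N$,
\begin{equation}
\label{eq:round}
\tilde R_n\ge\hat R_n-\gamma\ge(1-\gamma N)\hat R_n .
\end{equation}
Let $y_n=\tilde R_n/R_n^*$. The first-order optimality condition for $R^*$ gives $\sum_ny_n\le N$.

Let $x^*\in\mathcal X$ attain $R^*$. Since $u_n(k)\le\hat u_n(k)\le\hat R_np_k$,
\[
\sum_n\frac{R_n^*}{\hat R_n}\le\sum_n\sum_kp_kx_{nk}^*\le N .
\]
With (\ref{eq:round}), this gives $\sum_n1/y_n\le N/(1-\gamma N)$. Therefore
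\[
\sum_n\frac{(y_n-1)^2}{y_n}=\sum_n\left(y_n+\frac1{y_n}-2\right)\le2\gamma N^2\le\frac{2N^2}{H^2},
\]
and so $y_n\ge1-2N/H$ for every $n$. Thus, with probability $1-O(H^{-2})$, all users satisfy
\begin{equation}
\label{eq:fair}
W_n\ge\delta^{T_0}\tilde R_n\ge\left(1-\frac{T_0}H\right)\left(1-\frac{2N}H\right)R_n^* .
\end{equation}
This proves $\epsilon$-fairness.

\emph{Step 2: The value of following the protocol.} By Lemma \ref{lem:market} and (\ref{eq:pminus}),
\[
\hat R_n\ge\max_k\frac{u_n(k)}{p_k^-+1}\ge\frac{\beta_n}{1+K/(D-1)} .
\]
Combining this with (\ref{eq:round}) and the first inequality of (\ref{eq:fair}) yields
\begin{equation}
\label{eq:honest}
R_n\ge\left(1-O\!\left(\frac{NL^6}H+\frac1D\right)\right)\beta_n .
\end{equation}

\emph{Step 3: The value of deviating.} Let user $n$ use any strategy. A realized rate is at most one, so the event $\mathcal E$ of Lemma \ref{lem:setup}(b) contributes $O(H^{-2})$ to its expected rate. Outside $\mathcal E$, the setup contributes $O(L^7/H)$. After an alarm, any transmission succeeds with probability $(1-1/K)^{N-1}$.

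Suppose that the sharing phase is reached outside $\mathcal E$. In every slot, every channel is assigned to an identity. The deviator can therefore succeed only where a foreign identity is scheduled. There is at most one foreign identity $i$. Whatever it reported, the prices $p'$ satisfy $p'\ge p^-$ by Lemma \ref{lem:market}. Hence the sharing phase contributes at most
\[
\sum_ku_n(k)x_{ik}\le\beta_n\sum_kp_k'x_{ik}=\beta_n .
\]
Since $\beta_n\ge1/N$, the expected rate of the deviator is at most
\[
\beta_n\left(1+O\!\left(\frac{NL^7}H\right)+N\left(1-\frac1K\right)^{N-1}\right).
\]
The last term is $O(1/N)$, and hence $O(1/D)$. Comparing with (\ref{eq:honest}) proves $\epsilon$-stability for $C$ large enough.
\end{IEEEproof}

In the regime analyzed in \cite{CL}, the users' best channels are evenly spread, and the ALOHA bargaining solution gives each user the normalized rate $(1+o(1))e^{-1}K/N$.

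\begin{corollary}
Fix $K\ge2$, and let $N\to\infty$ with $H/(N\log^7N)\to\infty$. Suppose that each user has a best channel such that every channel is the best one of $(1+o(1))N/K$ users. Then the protocol is $o(1)$-stable, and with probability $1-o(1)$ every user has $W_n\ge(1-o(1))K/N$.
\end{corollary}

\begin{IEEEproof}
Here $D\ge(1-o(1))N/K$, so Theorem \ref{th:main} applies with $\epsilon=o(1)$. Let $\Gamma$ be the set of cheapest channels. A user whose best channel lies in $\Gamma$ spends its whole budget in $\Gamma$, so the lowest price is at least $(1-o(1))N/K$. The prices sum to $N$, so all of them equal $(1+o(1))N/K$. Thus $\hat R_n\ge(1-o(1))K/N$ for all $n$. The claim follows from (\ref{eq:round}) and (\ref{eq:fair}).
\end{IEEEproof}

\begin{remark}
Theorem \ref{th:main} asserts an approximate Nash equilibrium. We do not claim an exact or a sequential equilibrium. The punishment is nevertheless nearly costless to maintain, since after an alarm no user can obtain an expected rate above $(1-1/K)^{N-1}$ by abandoning it alone.
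\end{remark}

\section{Deviations with Carrier Sensing}
\label{sec:sensing}

The blind audit relies on simultaneous actions. In this section we consider a \emph{sensing deviator}, which learns in each slot which channels the other users occupy before it chooses its own action.

\begin{theorem}
\label{th:sense}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] Let all utilities equal one, and let $N\ge\max\{K,10\}$ and $\epsilon\le1/20$. Suppose that a protocol ignores acknowledgments, is $\epsilon$-fair for $N+1$ users, and is $\epsilon$-stable against a sensing deviator for $N$ users. Then $H\ge N^2/(16K^2)$.
\item[(b)] Modify Table \ref{tab:protocol} so that every merge uses direct tests. There is a constant $C$, depending only on $K$, such that this protocol is $\epsilon$-fair and $\epsilon$-stable against a sensing deviator for every $(N,U)$ with $\epsilon\triangleq C\big(N(N+L^2)/H+1/D\big)<1$.
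\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Suppose that $H<N^2/(16K^2)$, and let $T=\lceil3H\rceil\le4H$. Consider $N+1$ users that follow the protocol. At most $\binom K2$ pairs of users succeed together in any slot. By symmetry, users 1 and 2 succeed together in some slot $t<T$ with probability at most $TK^2/N^2\le1/4$.

In the network of $N$ users, let the deviator simulate users 1 and 2. In each slot it transmits on a channel that one of its copies asks for and that the other users leave idle, if there is one. Two such channels exist only when both copies would succeed. Until that happens, the deviator reproduces the busy sets of the larger network and collects all successes of both copies.

The NBS rate for $N+1$ users is $K/(N+1)$. The slots from $T$ on contribute at most $2K\delta^T/(N+1)$ to $\E[W_1+W_2]$, and $\delta^T\le e^{-3}<1/20$. By fairness, the deviator's expected rate is at least
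\[
\frac{2K}{N+1}\left[(1-\epsilon)\left(1-\epsilon-\frac14\right)-\frac1{20}\right]\ge\frac{1.23K}{N+1}>\frac{1.1K}N .
\]
Following the protocol yields at most $K/N$. This contradicts stability.

(b) Each pair of identities is tested once, so the setup without deviation takes $O(N^2+NL)$ slots. The registration arguments in Lemma \ref{lem:setup} hold for a sensing deviator as well, and a miss is now impossible. Registration therefore gives the deviator $O(L^2)$ successes.

An honest identity is tested only against members of the merges in which it takes part. A merge with two foreign identities raises an alarm, so each honest identity is tested against at most two foreign ones. Direct tests thus give the deviator at most $2N+1$ successes. After an alarm, it succeeds in a slot with probability at most $K(1-1/K)^{N-1}$. Substituting these bounds in the three steps of the proof of Theorem \ref{th:main} gives the claim.
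\end{IEEEproof}

\section{Conclusion}

We examined when the Nash bargaining solution can be sustained by selfish, anonymous users that monitor which channels are idle. On one channel, a protocol that is stable over a range of population sizes loses its throughput, however patient the users are. A second channel removes this obstacle, because one transmitter cannot occupy both. When the demand for every channel grows, a horizon that is linear in $N$ up to logarithmic factors then supports the NBS in approximate Nash equilibrium. For identical users, a horizon of $o(N/\log N)$ supports only a vanishing sum rate. If the deviator can sense before transmitting, idle/busy protocols need a quadratic horizon.

The constants and logarithmic factors in our protocol are large, and it is meant to establish the scaling law. The analysis assumes a fixed population, error-free sensing and a single deviating transmitter. Extensions to sensing errors, to arriving and departing users, and to coalitions remain open.

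\end{document}
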